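# A Note on Linear-Size Customer Aggregation for Profit-Maximizing Capacitated Plant Location

Claude

*Autonomous unpublished manuscript*

In [12], Shapiro joins Zipkin's node aggregation [13] to Benders decomposition for the capacitated plant location problem. His error bound is useful when the customers in each class have nearly equal costs. It leaves open how small the subproblem can be made for arbitrary data. This note answers that question for the profit form of the problem, with aggregation taken to mean keeping some customers and rescaling their demands.

With $m$ candidate plants, $O(m/\varepsilon^2)$ customers reproduce the optimal operating profit within a factor $1\pm\varepsilon$ for all $2^m$ location decisions at once. The bound needs no geometric assumption and does not depend on the number of customers or the magnitudes of the data. It is best possible for $m^{-1/2}\le\varepsilon\le 1/600$.

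The same bound holds when each customer is replaced by a single-commodity network. It holds with an extra factor $\log^2(1/\varepsilon)$ for multi-commodity networks. In both cases the networks may share only the plant capacities. The proof also shows that every sum of monotone subadditive set functions on $m$ elements is approximated by $O(m/\varepsilon^2)$ of its terms, reweighted. These are existence results: we do not give a polynomial-time construction.

The basic model is

$$\max\ \sum_{i=1}^m\sum_{j=1}^n r_{ij}x_{ij}-\sum_{i=1}^m f_iy_i \tag{1a}$$

$$\text{s.t. }\sum_{i=1}^m x_{ij}\le d_j\qquad\text{for } j=1,\dots,n \tag{1b}$$

$$\sum_{j=1}^n x_{ij}\le K_iy_i\qquad\text{for } i=1,\dots,m \tag{1c}$$

$$x_{ij}\ge0,\quad y_i\in\{0,1\}. \tag{1d}$$

Here $d_j,K_i>0$ and the unit profits $r_{ij}$ are arbitrary. To recover the costs $c_{ij}$ of [12], take $r_{ij}=c_{0j}-c_{ij}$ with $c_{0j}\ge\max_ic_{ij}$. Whenever the open capacity covers the demand, the minimum transportation cost is then $\sum_jc_{0j}d_j$ less the maximum operating profit.

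For weights $w\ge0$, let $V_w(S)$ be the largest operating profit $\sum r_{ij}x_{ij}$ when $S$ is the set of open plants and the demands are $w_jd_j$. Write $V$ when all weights equal one. We seek $w$ with few nonzero entries such that

$$|V_w(S)-V(S)|\le\varepsilon V(S)\qquad\text{for all } S\subseteq\{1,\dots,m\}. \tag{2}$$

A fixed partition, with each class given the best coefficients of its members as in [12], may need exponentially many classes. To see this, take ample capacities and one unit customer for each set $T$ of $m/2$ plants, with profit 1 on $T$ and 0 elsewhere. Accuracy $1/4$ for single open plants forces half of the customers into classes whose sets have a union of size at most $3m/4$. Such a class has at most $2^{3m/4}$ members, so there are $2^{\Omega(m)}$ classes.

We work with the dual of the subproblem. A *price vector* is a point $v\in[0,\infty]^m$, where $v_i$ prices the whole capacity of plant $i$ and $v_i=\infty$ means that the plant is closed. Let $S(v)$ be the set of finite coordinates and $|v|$ their sum. Let $\top=(\infty,\dots,\infty)$, and let $\wedge,\vee$ denote coordinatewise minimum and maximum. Linear programming duality gives

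$$V_w(S)=\min\Big\{\sum_j w_ju_j(v)+|v|\ :\ S(v)=S\Big\}, \tag{3}$$

where

$$u_j(v)=d_j\max_i\,(r_{ij}-v_i/K_i)_+ . \tag{4}$$

Call $u:[0,\infty]^m\to[0,\infty)$ a *surplus function* if it is nonincreasing, vanishes at $\top$, is continuous on each set $\{v:S(v)=S\}$, and is *subadditive*:

$$u(v\wedge v')\le u(v)+u(v').$$

It is *submodular* if $u(v\wedge v')+u(v\vee v')\le u(v)+u(v')$. The functions (4) are submodular surplus functions, because for them $u(v\wedge v')=\max(u(v),u(v'))$ and $u(v\vee v')\le\min(u(v),u(v'))$.

From now on $u_1,\dots,u_n$ are arbitrary surplus functions, and (3) is the definition of $V_w$. Put

$$U=\sum_ju_j,\qquad \Phi(v)=U(v)+|v|.$$

If $V(\{i\})=0$, subadditivity shows that no $u_j$ depends on $v_i$, and we delete plant $i$. We may therefore assume $V(S)>0$ for nonempty $S$.

For a finite vector $z$, write $z(I)=\sum_{i\in I}z_i$, and let $z[I]$ be the price vector equal to $z$ on $I$ and to $\infty$ elsewhere. The letters $C,c$ denote positive absolute constants that may change from line to line.

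We shall remove a fixed fraction of the customers at a time by solving a linear program. Its dual solutions are mixtures of price vectors, and the removal succeeds if the effect of every such mixture can be described in few bits. The first step is to find a scale and a price floor for each plant.

**Lemma 1:** There is $\omega\in(0,\infty)^m$ with $\omega(S)\le V(S)$ for all $S$, and for each integer $k\ge0$ there are $\rho^k\in[0,\infty)^m$ and numbers $\lambda^k_I\ge0$, such that

$$2^k\rho^k(I)\le U(\rho^k[I])\qquad\text{for all } I, \tag{5}$$

$$\sum_{I\ni i}\lambda^k_I\ge 1/\omega_i\ \text{ for all } i,\qquad \sum_I\lambda^k_I\,U(\rho^k[I])\le 2^km. \tag{6}$$

**Proof:** Maximize $\sum_i\log\sum_{S\ni i}\lambda_S$ over $\lambda\ge0$, indexed by nonempty sets, subject to $\sum_S\lambda_SV(S)=m$. At the optimum put $1/\omega_i=\sum_{S\ni i}\lambda_S$. The optimality conditions give a multiplier $\kappa$ with $\omega(S)\le\kappa V(S)$, and equality holds when $\lambda_S>0$. Multiplying by $\lambda_S$ and summing gives $\kappa=1$.

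For $\rho\in[0,U(0)]^m$, consider the linear program

$$\max\Big\{\sum_i\beta_i/\omega_i\ :\ \beta\ge0,\ \ \beta(I)\le U(\rho[I])\text{ for all } I\Big\}.$$

Its matrix is fixed, and its right-hand side is nonnegative and continuous in $\rho$. Its optimal set is therefore a nonempty convex subset of the same box, with closed graph. By Kakutani's fixed point theorem there is $\rho=\rho^k$ for which $2^k\rho$ is optimal. This gives (5).

Suppose $S(v)=S$, and let $I=\{i:v_i<\rho_i\}$. Then $U(v)\ge U(\rho[I])\ge\rho(I)$ and $|v|\ge\rho(S\setminus I)$. Hence $\rho(S)\le V(S)$. The optimal value of the program is thus

$$2^k\sum_i\rho_i/\omega_i=2^k\sum_S\lambda_S\,\rho(S)\le2^km,$$

and an optimal dual solution $\lambda^k$ satisfies (6). ||

These numbers define nested grids $P_0\subseteq P_1\subseteq\cdots$ of price vectors. In $P_k$, coordinate $i$ may take the following values:

- $\infty$;
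- any of $\rho_i^0,\dots,\rho_i^k$;
- any integer multiple of $2^{-k}\omega_i$ that is at least $\underline\rho_i^{\,k}=\min_{l\le k}\rho_i^l$.

Let $v^k$ denote $v$ rounded up coordinatewise to $P_k$. Rounding preserves $S(v)$ and commutes with $\wedge$. With $I=\{i:v_i<\rho^k_i\}$, it raises $|v|$ by at most $2^{-k}\omega(S(v))+\rho^k(I)$. Lemma 1 therefore gives

$$|v^k|-|v|\le2^{-k}\big(V(S(v))+U(\rho^k[I])\big),\qquad v\le\rho^k[I]. \tag{7}$$

In particular $\Phi(v^k)\le3\Phi(v)$.

Listing sample points from a mixture of price vectors takes too many bits for our purpose. We record only coordinatewise minima of samples. The next lemma shows that these suffice to estimate the integral of a subadditive function.

Let $\mu$ be a finitely supported nonnegative measure on a grid $P_k$. Let $Z(t)$ be the coordinatewise minimum of a Poisson sample with intensity $t\mu$, with $Z(t)=\top$ for an empty sample. For each $t\in\{2^l:l\in\mathbb Z\}$ draw four copies $Z_1,\dots,Z_4$ of $Z(t)$, all draws being independent. For a function $h$ on $P_k$, put

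$$X_t=\frac1{4t}\Big(2\sum_{p}h(Z_p)-\sum_{p<q}h(Z_p\wedge Z_q)+h(Z_1\wedge Z_2\wedge Z_3\wedge Z_4)\Big),\qquad X=\sum_tX_t. \tag{8}$$

Sums over $t$ always range over these powers of two.

**Lemma 2:** Let $h,g\ge0$ be subadditive on $P_k$ and vanish at $\top$. Suppose that $|h(v\wedge v')-h(v)|\le g(v')$ for all $v,v'\in P_k$. Put $a=\int h\,d\mu$ and $b=\int g\,d\mu$. Then

$$\mathbb EX=a,\qquad \operatorname{Var}X\le400\,a^{1/2}b^{3/2}.$$

**Proof:** Taking $v=\top$ shows that $h\le g$, so $a\le b$. The function $\psi(t)=\mathbb Eh(Z(t))/t$ tends to $a$ as $t\to0$ and to $0$ as $t\to\infty$. Write $4tX_t=A_t-B_t$, where

$$A_t=\sum_{p<q}\big(h(Z_p)+h(Z_q)-h(Z_p\wedge Z_q)\big),\qquad B_t=\sum_ph(Z_p)-h(Z_1\wedge\dots\wedge Z_4).$$

Both are nonnegative. Independent Poisson samples superpose, so

$$\frac{\mathbb EA_t}{4t}=3\big(\psi(t)-\psi(2t)\big),\qquad \frac{\mathbb EB_t}{4t}=\psi(t)-\psi(4t).$$

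These telescope to $3a$ and $2a$. Hence $\sum_t\mathbb E|X_t|\le5a$ and $\mathbb EX=a$. This also settles the case $a=0$, so assume $a>0$.

The bracket in (8) vanishes if any two of the $Z_p$ equal $\top$. Replacing one $Z_p$ by $\top$ changes it by at most $6g(Z_p)$. Thus $|X_t|$ is at most $3/t$ times the third largest of the numbers $g(Z_p)$.

Fix $\theta\ge2$ and let $q_t=\Pr(g(Z(t))>\theta tb)$. By subadditivity, $g(Z(t))$ is at most the sum of $g$ over the sample, which has mean $tb$. So $q_t\le1/\theta$. Separating the sample points with $g>\theta tb$ and applying Chebyshev's inequality to the rest gives

$$q_t\le t\,\mu(g>\theta tb)+\frac{1}{(\theta-1)^2b^2t}\int_{g\le\theta tb}g^2\,d\mu.$$

Summing the geometric series inside the integrals, we get

$$\sum_tq_t\le\frac2\theta+\frac{2\theta}{(\theta-1)^2}\le\frac{10}\theta.$$

Consequently

$$\sum_t\Pr(|X_t|>3\theta b)\le4\sum_tq_t^3\le40/\theta^3 .$$

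Now use $x^2\le x_0|x|+(x^2-x_0^2)_+$ and integrate this tail bound. For $x_0\ge6b$ we obtain

$$\operatorname{Var}X\le\sum_t\mathbb EX_t^2\le5ax_0+2160\,b^3/x_0.$$

Take $x_0=6b\sqrt{b/a}$. ||

Although (8) involves infinitely many values of $t$, we can arrange that each plant is uncertain for only a few of them. For small $t$ it is closed, and for large $t$ its price is at the floor. This is the source of the linear dependence on $m$.

**Lemma 3:** Let $h_1,\dots,h_n$ be functions on $P_k$ such that each pair $(h_j,u_j)$ satisfies the hypotheses of Lemma 2. Let $2^{-k}\le\eta\le1$, and put $\Psi=\Phi+\eta^{-1}\sum_jh_j$. For every $\gamma>0$, the convex hull of $0$ and the vectors

$$\big(h_1(v),\dots,h_n(v)\big)/\Psi(v),\qquad v\in P_k\setminus\{\top\},$$

is covered by $\exp\big(Cm(k+1)^2\lceil\sqrt\eta/\gamma^2\rceil\big)$ closed $\ell_1$-balls of radius $\gamma$.

**Proof:** A point of the hull has coordinates $m^{-1}\int h_j\,d\mu'$, where $\mu'$ is finitely supported and $\int\Psi\,d\mu'\le m$.

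Let $\mu_0$ place mass $4^{-k}\lambda^l_I$ at $\rho^l[I]$, for every $l\le k$ and every $I$. By (5), $\Phi\le2U$ at these points, and $\Psi\le2^{k+1}\Phi$ throughout $P_k$. So (6) gives

$$\int\Psi\,d\mu_0\le8m,\qquad \mu_0(v_i=\underline\rho_i^{\,k})\ge4^{-k}/\omega_i .$$

Put $\mu=\mu'+\mu_0$, $a_j=\int h_j\,d\mu$ and $b_j=\int u_j\,d\mu$. Then $\sum a_j\le9\eta m$ and $\sum b_j\le9m$.

Form the estimate (8) for every $h_j$ from the same draws, and let $\bar X\in\mathbb R^n$ be the average of $N$ independent repetitions. Lemma 2 and Hölder's inequality give

$$\mathbb E\|\bar X-a\|_1\le\frac{20}{\sqrt N}\sum_ja_j^{1/4}b_j^{3/4}\le\frac{180\,\eta^{1/4}m}{\sqrt N}.$$

With $N=\lceil540^2\sqrt\eta/\gamma^2\rceil$, this is at most $\gamma m/3$.

It remains to count the likely outcomes. The vector $\bar X$ is determined, without knowledge of $\mu$, by $4mN$ sequences $\zeta=(\zeta_t)_t$, one for each plant, copy and repetition. For an integer $J\ge0$, call a sequence for plant $i$ *$J$-bounded* if:

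- $\zeta_t=\infty$ for $t<2^{-J}\omega_i$;
- $\zeta_t=\underline\rho_i^{\,k}$ for $t>2^J\omega_i$;
- every remaining finite entry is at most $4^J\omega_i$.

There are at most $2J+1$ remaining entries, each with at most $2^{2J+k+2}$ possible values. Give $\zeta$ the length $\ell(\zeta)=5(J+k+1)^2$, using the least $J$ for which it is $J$-bounded. Then $\sum_\zeta2^{-\ell(\zeta)}\le\sum_J2^{-J-1}=1$. It follows that at most $2^\Lambda$ outcomes have total length at most $\Lambda$.

Let $\alpha_i=\int_{v_i<\infty}(\omega_i+v_i)\,d\mu$. Since $\omega(S(v))\le\Phi(v)$, we have $\sum_i\alpha_i\le18m$. The three conditions fail with probabilities at most

$$\sum_{t<2^{-J}\omega_i}\frac{t\alpha_i}{\omega_i},\qquad\sum_{t>2^J\omega_i}e^{-t4^{-k}/\omega_i},\qquad\sum_{t\le2^J\omega_i}\frac{t\alpha_i}{4^J\omega_i}.$$

Using $e^{-x}\le1/x$, these total at most $2^{2-J}(\alpha_i+4^k)$. Hence $\mathbb E\ell(\zeta)\le C((k+1)^2+\alpha_i)$, and the expected total length is at most $CNm(k+1)^2$.

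By Markov's inequality, some outcome has both $\|\bar X-a\|_1\le\gamma m$ and total length at most three times this bound. The centers $(\bar X-\int h\,d\mu_0)/m$, taken over all outcomes within that length, give the required cover. ||

The last lemma converts a cover into the removal of customers. It follows the partial coloring arguments of Eldan and Singh [5] and of Dadush, Jiang and Reis [4].

**Lemma 4:** Let $\mathcal T\subset\mathbb R^n$, and suppose that $\operatorname{conv}(\mathcal T\cup\{0\})$ is covered by at most $2^{n/20}$ closed $\ell_1$-balls of radius $1/16$. Then some $s\in[-1,1]^n$ has at least $n/16$ coordinates equal to $-1$ and satisfies $|s\cdot z|\le1$ for all $z\in\mathcal T$.

**Proof:** The set $Q=\{s:|s\cdot z|\le1\text{ for all }z\in\mathcal T\}$ has $0$ in its interior. For $\sigma\in\{-1,1\}^n$, let $s$ maximize $\sigma\cdot s$ over $Q\cap[-1,1]^n$. Then $\sigma=\tau+\xi$, where $\tau$ and $\xi$ are outer normals at $s$ to $Q$ and to the cube.

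It follows that $\tau_j=\sigma_j$ whenever $|s_j|<1$, and that $\max_{s'\in Q}\tau\cdot s'=\tau\cdot s\le n$. By polarity, $\tau/n$ lies in the closed convex hull of $\mathcal T\cup-\mathcal T\cup\{0\}$. It is therefore within $1/8$ of one of at most $2^{n/10}$ fixed centers.

If fewer than $n/8$ coordinates of $s$ equal $\pm1$, then $\sigma$ differs from the sign vector of that center in at most $n/4$ places. At most $2^{n/10}\cdot2^{0.82n}<2^n$ vectors $\sigma$ have this property. For any other $\sigma$, either $s$ or $-s$ is as required. ||

**Theorem 1:** Let $u_1,\dots,u_n$ be surplus functions for $m$ plants, and let $0<\varepsilon\le1/2$. There are weights $w\ge0$ satisfying (2) whose number of nonzero entries is at most

(a) $Cm/\varepsilon^2$, if each $u_j$ either is submodular or depends only on $S(v)$;

(b) $Cm\varepsilon^{-2}\log^2(1/\varepsilon)$, in general.

In particular, (a) applies to every instance of problem (1).

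**Proof:** We first establish one reduction step. Let $\delta\le1/48$. Suppose $n\ge Cm/\delta^2$ in case (a), or $n\ge Cm\delta^{-2}\log^2(1/\delta)$ in case (b). We claim that some weights, at least $n/16$ of them zero, satisfy (2) with error $330\delta$.

Let $L$ be the largest integer with $2^L\le1/(48\delta)$. The weights will be $1+s_j$, with $s$ from Lemma 4. A tilde marks quantities computed with these weights.

*Choice of $s$ in case (b).* Apply Lemma 3 on $P_L$ with $h_j=u_j$, $\eta=1$ and $\gamma=\delta/16$. Apply Lemma 4 to the resulting vectors divided by $\delta$. This gives

$$|\tilde U(v)-U(v)|\le2\delta\,\Phi(v)\qquad\text{for } v\in P_L. \tag{9}$$

*Choice of $s$ in case (a).* Here we treat each refinement of the grid separately. On $P_k$ define

$$h_j^0=u_j,\qquad h_j^k(v)=u_j(v)-u_j(v^{k-1})\quad(k\ge1).$$

We check the hypotheses of Lemma 2 for $k\ge1$. If $u_j$ depends only on $S(v)$, then $h^k_j=0$. Otherwise $u_j$ is submodular. For $v\le\bar v$ and any $z$, submodularity applied to $v$ and $\bar v\wedge z$, together with monotonicity, gives

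$$u_j(v\wedge z)-u_j(\bar v\wedge z)\le u_j(v)-u_j(\bar v).$$

Two applications show that $h_j^k$ is subadditive. Also, replacing $v$ by $v\wedge v'$ increases each of $u_j(v)$ and $u_j(v^{k-1})$ by an amount in $[0,u_j(v')]$. So it changes $h_j^k$ by at most $u_j(v')$.

Put $H_k=\sum_jh_j^k$ and $\Psi_k=\Phi+2^kH_k$. For $0\le k\le L$, use Lemma 3 with $\eta=2^{-k}$ and $\gamma=\delta/(32(k+1)^4)$, and multiply its vectors by $(k+1)^2/\delta$. Let $\mathcal T$ be the union of these scaled families.

The hull of $\mathcal T\cup\{0\}$ lies in the sum of the separate hulls. Adding their covers gives a cover of radius at most $1/16$. Since $2^k\le1/\delta$, the logarithm of its size is at most

$$Cm\delta^{-2}\sum_k(k+1)^{10}2^{-k/2}\le Cm/\delta^2.$$

Lemma 4 therefore gives

$$|\tilde H_k(v)-H_k(v)|\le\frac{\delta\,\Psi_k(v)}{(k+1)^2}\qquad\text{for } v\in P_k,\ k\le L. \tag{10}$$

Because $U(v^L)=\sum_{k\le L}H_k(v^k)$, we have for every $v$

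$$|\tilde U(v^L)-U(v^L)|\le2\delta\max_{k\le L}\Psi_k(v^k). \tag{11}$$

*The floors survive the reweighting.* In both cases,

$$|\tilde U-U|\le\Phi/4\qquad\text{on } P_L. \tag{12}$$

In case (b) this follows from (9). In case (a) it follows from (11) and $\Psi_k(v^k)\le6\cdot2^L\Phi(v)$. Since $\Phi\le2U$ at $\rho^k[I]$, inequality (12) implies

$$U(\rho^k[I])\le2\tilde U(\rho^k[I])\qquad\text{for } k\le L. \tag{13}$$

In case (a), (10) and (12) also give $\Psi_k\le2\tilde\Psi_k$ on $P_k$.

*Comparison of the values.* Fix $S$. Let a prime denote whichever of the original and reweighted problems has the smaller value at $S$, and let $v$ be optimal for it. Then $U'(v)\le V'(S)\le V(S)$. By (7) and (13),

$$|v^k|-|v|\le3\cdot2^{-k}V(S)\qquad\text{for } k\le L.$$

Optimality of $v$ and monotonicity of $U'$ now give

$$U'(v)-U'(v^k)\le3\cdot2^{-k}V(S),\qquad \Phi'(v^k)\le V'(S)+3\cdot2^{-k}V(S).$$

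In case (a) it follows that $2^kH_k'(v^k)\le6V(S)$. Hence $\Psi'_k(v^k)\le10V(S)$ and $\Psi_k(v^k)\le20V(S)$, and (11) yields

$$|\tilde U(v^L)-U(v^L)|\le40\delta V(S).$$

In case (b) the same bound follows from (9) and (12). Evaluating the other problem at $v^L$, and using $2^{-L}<96\delta$, we obtain

$$|\tilde V(S)-V(S)|\le(3\cdot2^{-L}+40\delta)V(S)\le330\,\delta V(S).$$

This proves the claim.

*Iteration.* Discard the zero terms, absorb the weights into the remaining $u_j$, and repeat until $n$ is at most the stated bound. Use $\delta=C\sqrt{m/n}$ in case (a) and $\delta=C\sqrt{m/n}\,\log(n/m)$ in case (b). Each step multiplies $n$ by at most $15/16$, so the relative errors are dominated by a geometric series. If the constant in the theorem is large enough, they sum to at most $\varepsilon/2$, and (2) follows. ||

The theorem applies to richer subproblems. Replace customer $j$ by a *region* with finitely many routes. Route $p$ draws on one plant $i(p)$, uses $a_p>0$ units of its capacity per unit shipped, and earns $r_p$ per unit. The route flows of the region lie in a bounded set $\{x\ge0:A_jx\le b_j\}$, where $A_j$ and $b_j$ are nonnegative.

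Regions share only the plant capacities, and the weight $w_j$ multiplies $b_j$. This includes multi-commodity networks with joint arc capacities, written in path form.

**Corollary 1:** Let $0<\varepsilon\le1/2$.

(i) For arbitrary regions, (2) holds with $O(m\varepsilon^{-2}\log^2(1/\varepsilon))$ regions retained.

(ii) The bound is $O(m/\varepsilon^2)$ if each region is a capacitated single-commodity network with the plants as sources, one sink, $a_p=1$, profits additive over arcs, and no cycle of positive profit.

(iii) If each $y_i$ ranges over $\{0,1,\dots,R\}$, these bounds and the bound for problem (1) hold for all $y$ at once, with $m$ replaced by $m\lceil\log_2(R+1)\rceil$.

(iv) If $g_1,\dots,g_n$ are monotone subadditive functions on the subsets of $\{1,\dots,m\}$ with $g_j(\emptyset)=0$, then a nonnegative combination of $O(m/\varepsilon^2)$ of them is within a factor $1\pm\varepsilon$ of $\sum_jg_j$ on every set.

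**Proof:** For a region, (3) holds with

$$u_j(v)=\max\Big\{\sum_p\big(r_p-a_pv_{i(p)}/K_{i(p)}\big)_+\,x_p\ :\ x\ge0,\ A_jx\le b_j\Big\}.$$

Each coefficient at $v\wedge v'$ is at most the sum of the coefficients at $v$ and $v'$. So $u_j$ is a surplus function, which proves (i).

For (ii), write $b_e$ and $r_e$ for the capacity and profit of arc $e$. Network duality gives

$$u_j(v)=\min_\pi\sum_eb_e\,(r_e+\pi_{\text{head}(e)}-\pi_{\text{tail}(e)})_+,$$

where $\pi_i=v_i/K_i$ at the plants and $\pi=0$ at the sink. Infinite prices may be replaced by a large number. A convex function of a difference is submodular. Taking the coordinatewise minimum and maximum of two optimal potentials therefore shows that $u_j$ is submodular.

For (iii), split plant $i$ into copies of capacities $2^lK_i$, opened according to the binary digits of $y_i$. The new surplus functions are $u_j(\bar v)$, where $\bar v_i=\min_l2^{-l}v_{il}$. This map commutes with $\wedge$ and satisfies $\overline{v\vee v'}\ge\bar v\vee\bar v'$. It thus preserves subadditivity and submodularity.

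For (iv), take $u_j(v)=g_j(S(v))$. ||

The order $m/\varepsilon^2$ is also necessary. For graph cuts a bound of this order is known [1]. The following argument allows aggregated customers with arbitrary new profit vectors.

**Theorem 2:** Let $m^{-1/2}\le\varepsilon\le1/600$. There is an instance of (1) for which every $w$ satisfying (2) has at least $cm/\varepsilon^2$ nonzero entries. Any uncapacitated model that approximates its $V$ within a factor $1\pm\varepsilon$ on every set also needs $cm/\varepsilon^2$ customers.

**Proof:** Take one unit customer for each pair of plants, with profit 1 on that pair and 0 elsewhere, and let $K_i=2m$. Condition (2) for single plants shows that the capacities never bind after reweighting. It therefore suffices to prove the second statement. Divide all values by $\binom m2$.

Consider an uncapacitated model with $N$ customers. Decomposing each profit vector into its level sets writes the value at $S$ as $\sum_{T\cap S\ne\emptyset}z_T$, with $z_T\ge0$. The level sets of a customer form a chain, so at most $N$ pairs $T$ have $z_T>0$.

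Subtracting the value at the complement of $A$ from the value at the full set gives

$$\Big|\sum_{T\subseteq A}z_T-\tbinom{|A|}2\big/\tbinom m2\Big|\le2\varepsilon. \tag{14}$$

Include each plant in $A$ independently with probability $q$. Then $|\sum_Tz_Tq^{|T|}-q^2|\le2\varepsilon$. Combining $q=1/4,\,1/2,\,1$ yields $\sum_Tz_T(2^{-|T|}-1/4)^2\le4\varepsilon$. So the sets other than pairs have total weight at most $256\varepsilon$.

For $i\ne i'$ put $M_{ii'}=z_{\{i,i'\}}-1/\binom m2$, and put $M_{ii}=0$. By (14), the sum of $M$ over $A\times B$ is at most $262\varepsilon$ in absolute value for disjoint $A,B$. Let the $\xi_i$ be independent and equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Splitting by signs gives

$$\sum_{i:\,\xi_i=0}\Big|\sum_{i'}M_{ii'}\xi_{i'}\Big|\le4\cdot262\,\varepsilon.$$

Take expectations and apply Khintchine's inequality. The Euclidean norms of the rows of $M$ then sum to at most $C\varepsilon$. The constant part of $M$ accounts for at most $2/\sqrt{m-1}\le3\varepsilon$, so the same kind of bound holds for the matrix of pair weights.

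The entries of that matrix sum to at least $2(1-257\varepsilon)\ge1$. Each row sums to at most $4/m$, by the accuracy for single plants. Fewer than $m/8$ rows have more than $16N/m$ nonzero entries, so the other rows carry weight at least $1/2$. The Cauchy–Schwarz inequality gives $\frac12\sqrt{m/(16N)}\le C\varepsilon$, as required. ||

Theorem 1 also bears on the convergence difficulty noted in [12]. Given the weights, every finite price vector $v$ supplies a cut on the operating profit $\nu$,

$$\nu\le\frac1{1-\varepsilon}\Big(\sum_jw_ju_j(v)+\sum_iv_iy_i\Big),$$

which is valid for the original problem. One fixed subproblem with $O(m/\varepsilon^2)$ customers serves every iteration, so Benders' method terminates by the usual extreme point argument. The set $S$ it returns has true net profit within $2\varepsilon V(S)/(1-\varepsilon)$ of the optimum.

The error is measured against operating profit because, for arbitrary data, no small reweighting preserves cost to relative accuracy. Take one customer for each set $T$ of $m/2$ plants, with cost 1 on $T$ and 0 elsewhere. When $T$ is open, that customer accounts for the entire cost, so no customer can be dropped.

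The closest earlier results either omit capacities or assume a metric. Without capacities, $O(m\varepsilon^{-2}\log m)$ terms suffice for coverage functions (Chen, Khanna and Nagda [3]). Bounds with further logarithmic factors hold for sums of seminorms (Jambulapati et al. [7]) and of monotone submodular functions (Khanna, Putterman and Sudan [8]). Treating each price level of each plant as a separate element would multiply these bounds by the number of levels. With capacities and metric costs, Prabhu et al. [9] use dual prices to obtain $O(k\varepsilon^{-2}\log N)$ customers for $k$ open sites in an $N$-point space.

Linear size is known for graphs (Batson, Spielman and Srivastava [2]) and, with a factor $\log(1/\varepsilon)$, for sums of absolute values of linear forms (Reis and Rothvoss [11]). Several devices in the proof are borrowed. Sparsification by repeated partial coloring follows [10]. The scales $\omega_i$ come from Lozanovskii's product maximization, and the averaging in Lemma 3 is Maurey's empirical method. The use of successive grids resembles multilevel Monte Carlo [6]. The parts we believe to be new are the estimate (8), its short description, and the price floors that carry it over to capacitated problems. Whether weights of optimal sparsity can be found in polynomial time is left open.
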